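\documentclass[a4paper,12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\YY}{\mathscr{Y}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf A short proof of no relaxation gap for quasi-dissipative
evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chhatoi, Henrion, Marx and Seguin: the
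Liouville equation of a quasi-dissipative operator in a Hilbert space is stable
in Wasserstein distance, and so has no relaxation gap. One explicit test
function shows that mass cannot escape from finitely many balls travelling
along trajectories. This forces every measure-valued solution to be the
push-forward of its initial value by the semigroup. The proof uses no
differential calculus in Wasserstein space, no superposition principle and no
dual equation. It needs no moment bounds, and the operator has to be integrable
only, rather than square integrable. An example shows that this integrability,
which is implicit in the original statement, cannot be dropped.
\end{abstract}

\section{Introduction}

The {\it moment-SOS hierarchy} \cite{hkl20} treats a nonlinear problem by
turning it into a linear problem on measures, which is then approximated by
semidefinite programs. For the outcome to say something about the nonlinear
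problem, the linear one should have no spurious solutions. In other words,
there should be no {\it relaxation gap}.

For nonlinear partial differential equations and measures on
finite-dimensional sets, a gap can occur \cite{kr22}. It has been excluded for
scalar conservation laws \cite{mwhl20} and for semilinear parabolic equations
\cite{lffhk26}. One can also place the measures on the function space itself
\cite{hikv23}, and the linear problem is then a Liouville equation in infinite
dimension. Chhatoi, Henrion, Marx and Seguin \cite[Theorem 1]{chms24} showed
that, for a maximal operator which is quasi-dissipative with constant $a$, the
Wasserstein distance between two solutions of this equation grows at most by
the factor $e^{at}$. The absence of a gap follows.

Three methods are known for results of this kind. The first, followed in
\cite{chms24}, differentiates the Wasserstein distance in time. It rests on the
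theory of absolutely continuous curves of measures and of their tangent vectors
\cite[Chapter 8]{ags08}; see \cite{css23,css26} for general dissipative
evolutions in that setting. The second invokes the superposition principle
\cite[Theorem 8.2.1]{ags08}, extended to infinite dimension in
\cite{at14,al18,afms21}, which represents a solution by a measure on
trajectories. The deduction is then quick, but the work lies in the principle,
which is proved by projection, regularization and compactness on a space of
paths. The third approximates the vector field by smooth ones and solves the
backward dual equation, as done in finite dimension in \cite{nps11,bdrs15}.

In this paper we show that none of this machinery is needed. Take trajectories
$y_1,\ldots,y_k$ and a smooth step function $\theta$ rising from $0$ to $1$. By
quasi-dissipativity, the function
\[
1-\prod_{i=1}^k\theta\bigl(e^{-2at}|z-y_i(t)|^2\bigr)
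\]
is nondecreasing along the vector field, so its integral against a solution
$\mu_t$ is nondecreasing in time. Covering a compact set $K$ with small balls,
we get $\mu_0(K)\le\mu_t(\Sg(t)K)$, where $\Sg(t)$ is the semigroup. Hence
$\Sg(t)_\#\mu_0\le\mu_t$, and two ordered probability measures are equal. The
Wasserstein estimate is then the Lipschitz bound on $\Sg(t)$. Beyond basic
measure theory, the only input is the classical existence of trajectories, on
which \cite{chms24} relies too.

The identity $\mu_t=\Sg(t)_\#\mu_0$ should not be regarded as new, since it can
be derived from the superposition principle \cite[Theorem 5.2]{afms21}. Our
contribution is its proof. Testing with the distance to {\it one} strong
solution is the classical weak-strong uniqueness argument \cite{d79,d85}, also
used in \cite{lffhk26}. Comparison with finitely many solutions at once appears
in \cite{flm17}, where it is made possible by an entropy condition imposed on
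statistical solutions. What we have not seen elsewhere is the use of a monotone
function of several distances, followed by a covering argument, to identify the
whole measure.

The paper is organized as follows. Section \ref{sec:ode} recalls the facts on
trajectories that we use, and Section \ref{sec:linear} defines measure-valued
solutions. Section \ref{sec:main} contains the theorem and its complete proof,
and Section \ref{sec:conclusion} concludes. The Appendix, which the proof does
not use, shows why the definition of a solution has to include the
integrability of the operator.

\section{Quasi-dissipative evolution equations}\label{sec:ode}

Let $\HH$ be a real separable Hilbert space, with scalar product
$\scal{\cdot}{\cdot}$, norm $|\cdot|$ and open balls $B(x,r)$. Given an operator
$f:D(f)\to\HH$ with dense domain $D(f)\subset\HH$, we study
\begin{equation}\label{ode}
\dot y(t)=f(y(t)),\quad y(0)=y_0,\quad t\in[0,1].
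\end{equation}
A {\it strong solution} is a Lipschitz curve satisfying \eqref{ode} for almost
every $t$. A {\it generalized solution} is a uniform limit of strong solutions.

\begin{definition}[Quasi-dissipative, maximal]
The operator $f$ is quasi-dissipative, with constant $a\ge0$, if
\[
\scal{z_1-z_2}{f(z_1)-f(z_2)}\le a|z_1-z_2|^2
\quad\text{for all } z_1,z_2\in D(f).
\]
It is moreover maximal if $\lambda I-f$ is onto for some
$\lambda>a$.\footnote{In \cite{chms24} this condition is written with
$\lambda=1$, and its role is to provide strong solutions. The difference does
not matter here: Theorem \ref{thm:main} does not assume maximality, and
Corollary \ref{cor:nogap} uses it only through the existence of strong
solutions.}
\end{definition}

Recall that a set $A\subset\HH\times\HH$ is monotone if
$\scal{z_1-z_2}{w_1-w_2}\ge0$ for all $(z_1,w_1),(z_2,w_2)\in A$. We use the
classical existence theorem of K\=omura and Kato, see
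\cite[Theorem 3.17]{b73} or \cite[Chapter IV, Theorem 4.1]{s97}:
\begin{quote}\it
If $A$ is maximal among monotone sets, $a\ge 0$ and $y_0$ is in the domain of
$A$, then there is a Lipschitz curve $y:[0,1]\to\HH$ with $y(0)=y_0$ and
$(y(t),ay(t)-\dot y(t))\in A$ for almost every $t$.
\end{quote}

Let $f$ be quasi-dissipative, so that the graph of $aI-f$ is monotone. If $f$
is maximal, this graph is maximal monotone and we call it $A$. Otherwise we let
$A$ be any maximal monotone set containing it, by Zorn's lemma. For
$y_0\in D(f)$, write $\Sg(t)y_0:=y(t)$ for the curve above. Monotonicity of $A$
gives
\begin{equation}\label{traj}
\scal{z-y(t)}{f(z)-\dot y(t)}\le a|z-y(t)|^2
\quad\text{for almost every $t$ and all } z\in D(f).
\end{equation}
It also gives $\frac{d}{dt}|y-\tilde y|^2\le2a|y-\tilde y|^2$ for any two such
curves. Thus $\Sg(t)$ is well defined, and it extends by density to a map on
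$\HH$ satisfying
\begin{equation}\label{lip}
|\Sg(t)z_1-\Sg(t)z_2|\le e^{at}|z_1-z_2|\quad\text{for all } z_1,z_2\in\HH.
\end{equation}
When $f$ is maximal, $\Sg(t)$ is the semigroup generated by $f$: the curve
$t\mapsto\Sg(t)y_0$ is the strong solution of \eqref{ode} if $y_0\in D(f)$, and
the generalized solution if $y_0\in\HH$.

\section{Linear measure formulation and its solutions}\label{sec:linear}

Let $\PP(\HH)$ be the set of Borel probability measures on $\HH$. Narrow
convergence means convergence of the integrals of all bounded continuous
functions, and $g_\#\mu$ is the push-forward of $\mu$ by a map $g$. The
Wasserstein distance, with values in $[0,\infty]$, is given by
\[
W_2^2(\mu,\nu):=\inf_\gamma\int_{\HH^2}|z_1-z_2|^2\,d\gamma(z_1,z_2),
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$, that is, the
probability measures on $\HH^2$ with these marginals.

A function is {\it cylindrical} if it has the form
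$\phi(t,z)=\psi(t,\scal{z}{e_1},\ldots,\scal{z}{e_d})$, with $e_1,\ldots,e_d$
orthonormal and $\psi\in\CC_c^\infty([0,1]\times\R^d)$. We write
\[
\LL\phi(t,z):=\partial_t\phi(t,z)+\scal{\partial_z\phi(t,z)}{f(z)}.
\]
The Liouville equation associated with \eqref{ode} asks that, for every
cylindrical $\phi$,
\begin{equation}\label{liouville}
\int_0^1\!\int_\HH\LL\phi\,d\mu_t\,dt
=\int_\HH\phi(1,\cdot)\,d\mu_1-\int_\HH\phi(0,\cdot)\,d\mu_0.
\end{equation}

\begin{definition}[Strong measure-valued solution]\label{def:strong}
A strong measure-valued solution is a narrowly continuous curve
$(\mu_t)_{t\in[0,1]}$ in $\PP(\HH)$ which satisfies \eqref{liouville}, the
operator $f$ being defined almost everywhere and integrable for $d\mu_t\,dt$:
\begin{equation}\label{integrable}
\int_0^1\!\int_\HH|f(z)|\,d\mu_t(z)\,dt<\infty.
\end{equation}
\end{definition}

\begin{definition}[Generalized measure-valued solution]
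A generalized measure-valued solution is a narrowly continuous curve $(\mu_t)$
in $\PP(\HH)$ for which there are strong measure-valued solutions $(\mu^n_t)$
with $\mu_t^n\to\mu_t$ narrowly for each $t\in[0,1]$.
\end{definition}

\begin{remark}[Comparison with the original definitions]\label{rem:def}
Condition \eqref{integrable} is the usual one for continuity equations
\cite[Section 8.1]{ags08}. In \cite[Definition 7]{chms24} the integrability of
$f$ is left implicit. The proof given there works with the norm of $f$ in
$L^2(d\mu_t\,dt)$, see \cite[Lemma 6]{chms24}, and so uses more than
\eqref{integrable}. Some such condition is unavoidable: if one asks only that
the integrals in \eqref{liouville} converge absolutely, the theorem is false,
by Proposition \ref{prop:gap} in the Appendix.

The restriction to probability measures is only a normalization. For finite
positive measures, testing \eqref{local} below with $\chi(\scal{z}{e_1}/R)$,
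where $\chi\in\CC_c^\infty(\R)$ and $\chi(0)=1$, and letting $R\to\infty$ shows
that the total mass is constant.
\end{remark}

Let $\mu_t$ be a strong measure-valued solution and let $\phi$ be cylindrical.
Applying \eqref{liouville} to $\eta(t)\phi(t,z)$ with
$\eta\in\CC_c^\infty(0,1)$, we see that the continuous function
$t\mapsto\int\phi(t,\cdot)\,d\mu_t$ has the integrable weak derivative
$\int\LL\phi\,d\mu_t$. So the equation holds up to any time $T\in[0,1]$:
\begin{equation}\label{local}
\int_0^T\!\int_\HH\LL\phi\,d\mu_t\,dt
=\int_\HH\phi(T,\cdot)\,d\mu_T-\int_\HH\phi(0,\cdot)\,d\mu_0.
\end{equation}

\section{Main result: no relaxation gap}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be quasi-dissipative with constant $a$. Every strong or generalized
measure-valued solution satisfies $\mu_t=\Sg(t)_\#\mu_0$ for all $t\in[0,1]$.
Any two such solutions $\check\mu_t$ and $\hat\mu_t$ satisfy
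\begin{equation}\label{contraction}
W_2(\check\mu_t,\hat\mu_t)\le e^{at}\,W_2(\check\mu_0,\hat\mu_0)
\quad\text{for all } t\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Fix $T\in[0,1]$. In the first two steps, $\mu_t$ is a strong measure-valued
solution.

\medskip\noindent
{\it Step 1: mass stays in moving balls.} Let $x_1,\ldots,x_k\in D(f)$,
$y_i(t):=\Sg(t)x_i$ and $\epsilon>0$. We claim that
\begin{equation}\label{balls}
\mu_0\Bigl(\bigcup_iB(x_i,\epsilon)\Bigr)
\le\mu_T\Bigl(\bigcup_iB\bigl(y_i(T),2\epsilon e^{aT}\bigr)\Bigr).
\end{equation}
Choose a smooth nondecreasing $\theta:\R\to[0,1]$, equal to $0$ on
$(-\infty,\epsilon^2]$ and to $1$ on $[4\epsilon^2,\infty)$. Put
\[
u_i:=z-y_i(t),\qquad r_i:=e^{-2at}|u_i|^2,\qquad
\phi(t,z):=1-\prod_{i=1}^k\theta(r_i).
\]
For almost every $t$ and all $z\in D(f)$, the chain rule gives
\begin{equation}\label{Lphi}
\LL\phi=2e^{-2at}\sum_{i=1}^k
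\Bigl(a|u_i|^2-\scal{u_i}{f(z)-\dot y_i(t)}\Bigr)\,
\theta'(r_i)\prod_{j\ne i}\theta(r_j),
\end{equation}
and this is nonnegative by \eqref{traj}.

Although $\phi$ is not cylindrical, it satisfies \eqref{local}. Indeed, let
$P_n$ be finite-rank orthogonal projections converging pointwise to $I$. Extend
$y_i$ by constants outside $[0,1]$ and let $y_i^n$ be its mollification at
scale $1/n$. Since $y_i$ is Lipschitz, $y_i^n\to y_i$ uniformly, and
$\dot y_i^n\to\dot y_i$ boundedly and almost everywhere. Define $\phi_n$ like
$\phi$, with $u_i^n:=P_n(z-y_i^n(t))$ in place of $u_i$. Then $\phi_n$ is
cylindrical, and $\LL\phi_n$ is given by \eqref{Lphi} with $u_i^n,\dot y_i^n$
in place of $u_i,\dot y_i$. Hence $\phi_n\to\phi$ everywhere and
$\LL\phi_n\to\LL\phi$ almost everywhere for $d\mu_t\,dt$. The $i$-th term of
$\LL\phi_n$ vanishes unless $|u_i^n|\le2\epsilon e^a$, so
$|\LL\phi_n|\le C(1+|f(z)|)$ with $C$ independent of $n$. As $0\le\phi_n\le1$,
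dominated convergence and \eqref{integrable} carry \eqref{local} from $\phi_n$
to $\phi$.

Therefore $\int\phi(0,\cdot)\,d\mu_0\le\int\phi(T,\cdot)\,d\mu_T$. This proves
\eqref{balls}, because $0\le\phi\le1$, $\phi(0,\cdot)=1$ on the first union, and
$\phi(T,\cdot)=0$ outside the second.

\medskip\noindent
{\it Step 2: from balls to Borel sets.} Let $K\subset\HH$ be compact and
nonempty. Cover it with finitely many balls $B(x_i,\epsilon)$, each meeting $K$
and centred in the dense set $D(f)$. By \eqref{lip}, each $y_i(T)$ is within
$\epsilon e^{aT}$ of the compact set $\Sg(T)K$. So \eqref{balls} gives
\[
\mu_0(K)\le\mu_T\bigl(\{z:\dist(z,\Sg(T)K)\le3\epsilon e^{aT}\}\bigr),
\]
and letting $\epsilon\to0$ we get $\mu_0(K)\le\mu_T(\Sg(T)K)$. Now let
$E\subset\HH$ be Borel. Like every finite Borel measure on a complete separable
metric space, $\mu_0$ is inner regular with respect to compact sets. Taking the
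supremum over compact $K\subset\Sg(T)^{-1}(E)$, we find
\[
\mu_0\bigl(\Sg(T)^{-1}(E)\bigr)\le\mu_T(E).
\]
The same inequality for $\HH\setminus E$ is the reverse inequality for $E$.
Thus $\mu_T=\Sg(T)_\#\mu_0$.

\medskip\noindent
{\it Step 3: conclusion.} Since $\Sg(T)$ is continuous, the identity
$\mu_T=\Sg(T)_\#\mu_0$ passes to narrow limits, so it holds for generalized
solutions. If $\gamma$ is a coupling of $\check\mu_0$ and $\hat\mu_0$, then
$(\Sg(T)\times\Sg(T))_\#\gamma$ is therefore a coupling of $\check\mu_T$ and
$\hat\mu_T$. By \eqref{lip},
\[
W_2^2(\check\mu_T,\hat\mu_T)\le\int_{\HH^2}|\Sg(T)z_1-\Sg(T)z_2|^2\,d\gamma
\le e^{2aT}\int_{\HH^2}|z_1-z_2|^2\,d\gamma.
\]
Taking the infimum over $\gamma$ gives \eqref{contraction}.
\end{proof}

\begin{corollary}[No relaxation gap]\label{cor:nogap}
Let $f$ be quasi-dissipative and maximal. For $y_0\in D(f)$, the curve
$\delta_{\Sg(t)y_0}$ is the unique strong measure-valued solution starting at
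$\delta_{y_0}$. For $y_0\in\HH$, it is the unique generalized one. More
generally, for every $\mu_0\in\PP(\HH)$, the curve $\Sg(t)_\#\mu_0$ is the
unique generalized measure-valued solution starting at $\mu_0$.
\end{corollary}

\begin{proof}
Uniqueness is Theorem \ref{thm:main}. If $y_0\in D(f)$, then $y(t)=\Sg(t)y_0$
is a strong solution of \eqref{ode}. So $\delta_{y(t)}$ satisfies
\eqref{liouville} by the chain rule, and \eqref{integrable} because $\dot y$ is
bounded. By linearity, $\Sg(t)_\#\mu_0$ is a strong measure-valued solution
whenever $\mu_0$ is carried by a finite subset of $D(f)$. Every
$\mu_0\in\PP(\HH)$ is a narrow limit of such measures, and $\Sg(t)z$ is
continuous in $t$ and in $z$. Hence $\Sg(t)_\#\mu_0$ is always a generalized
measure-valued solution.
\end{proof}

\begin{remark}[Quasi-dissipativity on a subset]
In the reaction-diffusion example of \cite{chms24}, quasi-dissipativity is
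required only on a subset $\YY\subset D(f)$. For strong measure-valued
solutions concentrated on $\YY$, and for their narrow limits, the proof of
Theorem \ref{thm:main} applies to the restriction of $f$ to $\YY$. The map
$\Sg(t)$ is then defined on the closure of $\YY$, and in Step 2 one takes $K$
in this closure and $x_i\in\YY$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a quasi-dissipative operator, the rescaled distance to a trajectory does
not increase along the vector field. Monotone functions of finitely many such
distances are enough to determine a positive solution of the Liouville
equation. The Wasserstein distance plays no part in this, and Step 3 gives the
same estimate for every $W_p$ with $p\ge1$.

For the moment-SOS hierarchy, Proposition \ref{prop:gap} below carries a
warning. Confining the measures to a compact subset of $\HH$ does not by itself
exclude a relaxation gap for every operator in the class. Any constraint that
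implies \eqref{integrable} does.

\section*{Appendix}

\subsection*{Statement and proof of Proposition \ref{prop:gap}}

The following example serves only to justify Remark \ref{rem:def}.

\begin{proposition}\label{prop:gap}
There are separable Hilbert spaces $\HH_1\subset\HH$, with dense and continuous
embedding, a maximal quasi-dissipative operator $f:\HH_1\to\HH$ with $a=0$ and
$f(0)=0$, and a narrowly continuous curve $(\mu_t)$ in $\PP(\HH)$ such that:
\begin{enumerate}
\item every $\mu_t$ is concentrated on $\HH_1$ and on one fixed compact subset
of $\HH$;
\item equation \eqref{liouville} holds for every cylindrical $\phi$, with
absolutely convergent integrals;
\item $\mu_0=\delta_0$ and $\mu_1\ne\delta_0$.
\end{enumerate}
In particular, \eqref{contraction} fails for this curve and the constant
solution $\delta_0$.
\end{proposition}

\begin{proof}
We start from a classical source of non-uniqueness, the forward equation of a
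pure death process entering from infinity. We place it on a random branch of a
tree, so that it has little weight in any fixed direction.

\medskip\noindent
{\it The operator.} Let $V$ be the set of finite words, including the empty
one, in an alphabet of $16$ letters. Let $\ell(v)$ be the length of $v\in V$,
and let $\HH:=\ell^2(V)$, with canonical basis $(e_v)$. Define
\[
(\Lambda z)_v:=3^{\ell(v)}z_v,\qquad
N(z)_v:=\Bigl(\sum_{j=1}^{16}z_{vj}^2\Bigr)^{1/2},\qquad
f(z):=\Lambda\bigl(\sqrt3\,N(z)-z\bigr)
\]
on $\HH_1:=D(\Lambda)$, normed by $|\Lambda z|$. The triangle inequality in
$\R^{16}$ gives
\[
|\Lambda^\sigma(N(z)-N(z'))|\le3^{-\sigma}|\Lambda^\sigma(z-z')|
\quad\text{for } z,z'\in\HH_1,\ \sigma\in\{\tfrac12,1\}.
\]
With $\sigma=1$, this shows that $f$ maps $\HH_1$ into $\HH$ and that, for each
$h\in\HH$, the map $z\mapsto(I+\Lambda)^{-1}(h+\sqrt3\Lambda N(z))$ is a
contraction of $\HH_1$ with ratio $1/\sqrt3$. Its fixed point solves
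$z-f(z)=h$. With $\sigma=\frac12$ and the Cauchy--Schwarz inequality, it shows
that $\scal{z-z'}{f(z)-f(z')}\le0$.

\medskip\noindent
{\it A scalar chain.} Let $\xi$ have the Cantor distribution on the
middle-thirds set $\mathcal K\subset[0,1]$. Let $\tau_0,\tau_1,\ldots$ be
exponential variables of mean $1$, independent of each other and of $\xi$. Put
$X_n:=\sum_{j\ge n}3^{-j}\tau_j$ and let $\rho_n$ be the density of $\xi+X_n$.
Then $\rho_n=\kappa_n*\rho_{n+1}$, where
$\kappa_n(s):=3^ne^{-3^ns}\mathbf 1_{s>0}$. So the $\rho_n$ are continuous,
hence of class $\CC^1$, they vanish on $(-\infty,0]$, and
$\dot\rho_n=3^n(\rho_{n+1}-\rho_n)$. The density of $X_n$ is
\[
\E\,\kappa_n(s-X_{n+1})\le\kappa_n(s)\,\E\,e^{3^nX_{n+1}}
=\kappa_n(s)\prod_{j\ge1}(1-3^{-j})^{-1}\le2\kappa_n(s).
\]
Consequently
\begin{equation}\label{rho}
\rho_n(s)\le2\cdot3^n\,\E\,e^{-3^n|s-\xi|}
\le2\cdot3^n\min\bigl\{5\cdot2^{-n},\,e^{-3^n\dist(s,\mathcal K)}\bigr\}.
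\end{equation}
The bound $5\cdot2^{-n}$ comes from summing over the triadic intervals of
length $3^{-n}$, each of which contains $\xi$ with probability at most
$2^{-n}$. The functions $c_n:=3^{-n/2}\rho_n$ therefore satisfy
\[
\dot c_n=3^n(\sqrt3\,c_{n+1}-c_n),\qquad
0\le c_n\le10\,(\sqrt3/2)^n,\qquad|\dot c_n|\le20\cdot3^n.
\]

\medskip\noindent
{\it The measures.} Draw an infinite sequence of independent uniform letters,
let $v_n$ be the word formed by the first $n$ of them, and set
\[
Z(s):=\sum_{n\ge0}c_n(s)\,e_{v_n}.
\]
This random curve is continuous, vanishes for $s\le0$, and stays in the compact
set $\{z:\sum_{\ell(v)=n}z_v^2\le100\,(3/4)^n\text{ for all }n\}$. For
$s\notin\mathcal K$, \eqref{rho} shows that $Z(s)\in\HH_1$. Since
$N(Z(s))=\sum_nc_{n+1}(s)e_{v_n}$, we then have
$f(Z(s))=\sum_n\dot c_n(s)e_{v_n}$.

Fix $h\in\HH$. As $v_n$ is uniform among $16^n$ words,
$\E|h_{v_n}|\le4^{-n}|h|$. So $M_h:=20\sum_n3^n|h_{v_n}|$ has finite
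expectation. Almost surely, then, $s\mapsto\scal{h}{Z(s)}$ is of class $\CC^1$,
with derivative bounded by $M_h$ and equal to $\scal{h}{f(Z(s))}$ outside the
Lebesgue null set $\mathcal K$.

Let $U$ be uniform on $[0,1]$ and independent of the letters, and let $\mu_t$
be the law of $Z(t-U)$. This curve is narrowly continuous and has property 1.
If $\phi$ is cylindrical, apply the previous paragraph to the finitely many
vectors defining it. Almost surely, $t\mapsto\phi(t,Z(t-U))$ is of class
$\CC^1$, with derivative equal to $(\LL\phi)(t,Z(t-U))$ for almost every $t$
and bounded by an integrable random variable. Integrating in $t$ and taking
expectations gives property 2. Finally $\mu_0=\delta_0$. The density $\rho_2$
has mean $2/3$, so $c_2$ does not vanish identically on $[0,1]$, and
$\mu_1\ne\delta_0$.
\end{proof}

\end{document}
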